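# Memory–Regret Trade-offs for Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial monitoring (PM) models sequential decisions in which an agent learns from signals instead of losses. With unlimited memory, the minimax regret over $T$ rounds has order $\sqrt T$ on easy games, such as bandits, and $T^{2/3}$ on hard games. We consider agents that carry one of only $w$ memory states from each round to the next, and we classify all finite stochastic games under this constraint. If the agent can read a clock and $w=T^\alpha$ with $\alpha>0$, the minimax regret is $\Theta(T^{\max\{1/2,(2-\alpha)/3\}})$ on easy games and $\Theta(T^{2/3})$ on hard games. The two classes share the exponent $2/3$ when $\log T\ll w=T^{o(1)}$. Both have regret $T^{1-o(1)}$ when $w=o(\log T)$. Without a clock, the rates are $\Theta(\sqrt T+T/w)$ and $\Theta(T^{2/3}+T/w)$. One successive elimination strategy with randomized thresholds attains all the upper bounds.

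## 1 Introduction

In a partial monitoring game, an agent repeatedly chooses an action while the environment draws a hidden outcome. The pair determines a loss and a feedback symbol, and the agent sees only the symbol. We study the *stochastic setting*, where outcomes are i.i.d. Finite games are then *trivial*, *easy*, *hard* or *intractable*, with minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ and $T$ (Bartók et al., 2011; 2014; Lattimore & Szepesvári, 2019). This classification lets the agent remember its whole history.

Decision making with finite memory goes back to Robbins (1956). For two-armed bandits, Cover (1968) showed that a fixed memory attains the best long-run reward when the agent can read a clock. Cover & Hellman (1970) showed that this fails without a clock. These results concern limits on fixed instances. More recent work gives finite-time guarantees with a constant number of $O(\log T)$-bit words (Liau et al., 2018), or trades memory against batches (Huang et al., 2026). To our knowledge, the minimax regret of a clocked agent with a given number of states was not known, even for two arms.

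The closest results concern the *coin problem*, where a clocked machine must find the sign of a bias $\pm\beta$ from $n$ flips. The bounds of Brody & Verbin (2010) and Steinberger (2013) imply that a polynomially small bias requires $\Omega(\log n/\log\log n)$ states. Braverman et al. (2021) showed that, for $\beta=n^{-c}$, logarithmically many states suffice when $c<1/3$ and polynomially many are needed when $c>1/3$. This gives the number of *bits* up to a constant factor. A regret exponent depends on that factor, and also on what the agent pays for information. This leaves the following question: ***What is the minimax regret of a finite game when the agent has $w$ memory states?***

**Contributions** 1) We introduce `SignCBP`, an elimination strategy that stores a list of signs and the state of one running test. 2) We prove that it is optimal up to constant factors for every $w$ without a clock, and for every polynomial $w$ with a clock. 3) We show that $\log T$ is the order of the number of states at which regret $T^{1-\Omega(1)}$ becomes possible. The proof removes the $\log\log n$ from the coin problem bound above. 4) We deduce that $\frac12\log_2T\pm O(1)$ bits are necessary and sufficient for regret $O(\sqrt T)$ on every easy game.

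| Agent | States | Easy games | Hard games |
|---|---|---|---|
| Unclocked | any $w$ | $\Theta(\sqrt T+T/w)$ | $\Theta(T^{2/3}+T/w)$ |
| Clocked | $w=o(\log T)$ | $T^{1-o(1)}$ | $T^{1-o(1)}$ |
| Clocked | $\log T\ll w=T^{o(1)}$ | $T^{2/3\pm o(1)}$ | $T^{2/3+o(1)}$ |
| Clocked | $w=\lceil T^\alpha\rceil$, $\alpha>0$ | $\Theta(\sqrt T+T^{(2-\alpha)/3})$ | $\Theta(T^{2/3})$ |

*Table 1. Minimax regret. Constants depend on the game and on $\alpha$. In every row, trivial games have regret $0$ and intractable games have regret $\Theta(T)$.*

## 2 Preliminaries on Finite Memory Partial Monitoring

A game has $N$ actions, $M$ outcomes, a loss matrix $\mathbf L\in[0,1]^{N\times M}$ with rows $L_a$, and a feedback matrix $\mathbf H\in\Sigma^{N\times M}$. The letters $c,C,C_0,C_1$ denote positive constants that depend only on the game, and $c,C$ may change from line to line. We assume that $T$ exceeds such a constant. Logarithms are natural unless a base is shown.

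### 2.1 Games and agents

The outcomes $J_1,J_2,\dots$ are i.i.d. with an unknown law $p$ in the simplex $\Delta_M$. The agent has $w$ states and starts in a fixed state $s_1$. In round $t$, it draws an action $I_t\sim\pi_t(\cdot\mid s_t)$, observes $\sigma_t=\mathbf H[I_t,J_t]$, and draws its next state $s_{t+1}\sim\phi_t(\cdot\mid s_t,I_t,\sigma_t)$. All draws use fresh randomness. The kernels may depend on the game, on $T$ and on $w$.

Write $\delta_{ij}(p)=(L_i-L_j)p$, and let $\delta_i(p)=\max_j\delta_{ij}(p)$ be the gap of action $i$. The regret is
$$R_T(p)=\mathbb E\sum_{t=1}^T\delta_{I_t}(p).$$

**Unclocked setting** The kernels do not depend on $t$. We write $R^{\rm u}(T,w)$ for the infimum of $\sup_pR_T(p)$ over these agents.

**Clocked setting** The kernels may depend on $t$ arbitrarily, so only information about the past is charged as memory. The minimax regret is $R^{\rm c}(T,w)$.

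**Other relevant settings** Lu & Lu (2011) study finite-state agents with full information against an adversary. Peng & Rubinstein (2023) study memory that is sublinear in the number of experts. We fix the game and let $T$ and $w$ vary.

### 2.2 Structure of the games

**Definition 2.1** (Cells and neighbors; Bartók et al., 2014). The *cell* of action $i$ is $\mathcal C_i=\{p\in\Delta_M:\delta_i(p)=0\}$. Let $\mathcal P$ contain one action for each distinct loss vector whose cell has dimension $M-1$. Two actions $i,j\in\mathcal P$ are *neighbors* if $\mathcal C_i\cap\mathcal C_j$ has dimension $M-2$. The set of neighbor pairs is $\mathcal N$, and $N^+_{ij}=\{a:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_a\}$.

**Definition 2.2** (Observability; Bartók et al., 2014). A pair $(i,j)$ is *observable from* a set of actions $V$ if there are functions $v_{ija}:\Sigma\to\mathbb R$ with
$$\mathbf L[i,z]-\mathbf L[j,z]=\sum_{a\in V}v_{ija}(\mathbf H[a,z])\quad\text{for every outcome }z.$$

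**The four classes** A game is *trivial* if one action is optimal for all $p$. A nontrivial game is *easy* if each neighbor pair is observable from $V_{ij}=N^+_{ij}$. It is *hard* if it is not easy and each neighbor pair is observable from $V_{ij}=\{1,\dots,N\}$. Otherwise it is *intractable*.

## 3 Towards a finite memory CBP

The `CBP` strategy (Bartók et al., 2012) estimates each $\delta_{ij}(p)$ and compares the estimate with a confidence width. The signs it trusts define a region of plausible outcome distributions, as in the elimination strategy of Bartók et al. (2011). These signs take only a constant number of bits. We keep them and discard the estimates.

### 3.1 The `SignCBP` strategy

**The record** The agent stores a set $\mathcal U$ of ordered neighbor pairs, initially empty. It defines the region
$$D=\{q\in\Delta_M:\delta_{ij}(q)>0\text{ for all }(i,j)\in\mathcal U\}.$$
An action $i\in\mathcal P$ is *active* if $\mathcal C_i$ meets $D$. A neighbor pair is *active* if $\mathcal C_i\cap\mathcal C_j$ meets $D$. Recording a pair makes it inactive, so the record takes at most $Q=3^{|\mathcal N|}$ values. To *idle* is to play the active action with the smallest index.

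**Randomized thresholds** Heuillet et al. (2024) draw the threshold in the elimination criterion of `CBP` at random. We apply a random threshold to each single observation, so that the confidence width is only the mean of this threshold.

Let $G=1+\max|V_{ij}|\,|v_{ija}(\mathbf H[a,z])|$, where the maximum is over ordered neighbor pairs, $a\in V_{ij}$ and $z$. One *flip* for $(i,j)$ at width $\varepsilon\in(0,1]$ takes one round:

1. Play $a$ uniformly from $V_{ij}$, observe $\sigma$, and set $Y=|V_{ij}|\,v_{ija}(\sigma)$.
2. Draw $Z$ uniformly from $[\varepsilon-G,\varepsilon+G]$.
3. Return $X=+1$ if $Y>Z$, and $X=-1$ otherwise.

Since $\mathbb EY=\delta_{ij}(p)$ and $\mathbb E[X\mid Y]=(Y-\varepsilon)/G$, successive flips are i.i.d. with mean
$$\mu=\frac{\delta_{ij}(p)-\varepsilon}{G}.\tag{1}$$

**Definition 3.1** (Sign test). A *$(\beta,h)$-test* flips or idles in each round and finally outputs $\pm1$. Whenever $|\mu|\ge\beta$, it outputs the sign of $\mu$ with probability at least $1-2(2/3)^h$.

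> **Algorithm 1: `SignCBP`**
>
> **Input:** a final width $\varepsilon=2^{-\bar r}$, with $\bar r\ge1$.
>
> For each phase $r=1,\dots,\bar r$:
> 1. Set $\varepsilon_r=2^{-r}$, $\beta_r=\varepsilon_r/G$ and $h_r=30+4(\bar r-r)$.
> 2. Go through the ordered neighbor pairs $(i,j)$ in a fixed order. If the pair is currently active, run a $(\beta_r,h_r)$-test on its flips at width $\varepsilon_r$. If the output is $+1$, add $(i,j)$ to $\mathcal U$.
>
> After the last phase, idle.

Later phases use lower confidence, as in Auer & Ortner (2010). This avoids logarithmic factors.

### 3.2 Instantiating `SignCBP` without a clock

The test adds up flips until the sum reaches $\pm\lceil h/\beta\rceil$, and then outputs its sign. The state consists of the record, the phase, the current pair and this sum.

**Regret analysis** Reaching width $\varepsilon$ takes $O(1/\varepsilon)$ states. Conversely, $w$ states cannot resolve a gap much below $1/w$, by a finite-horizon version of the arguments of Hellman & Cover (1970) and Leighton & Rivest (1986). The proof is in Appendices A.2, B.2 and B.3.

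**Theorem 3.2.** *For every $w\ge1$, we have $R^{\rm u}(T,w)=\Theta(\sqrt T+T/w)$ on easy games and $R^{\rm u}(T,w)=\Theta(T^{2/3}+T/w)$ on hard games.*

## 4 The clocked setting

A clock lets the agent resolve gaps far below $1/w$. Braverman et al. (2021) showed that a bias can be amplified recursively without storing a stack. We need a version of this idea that uses all $w$ states and that counts flips separately from rounds, because flips are expensive on hard games.

### 4.1 Time-shared walks

Summing $m^2$ flips between barriers at $\pm m$ multiplies a small bias by a factor of order $m$. Nesting such walks directly would multiply their numbers of states. Instead, each position of the outer walk gets its own time slot. The agent runs the inner walk only in the slot of its current position, and idles in the others. While the inner walk runs, the clock identifies the outer position. The numbers of states therefore add. The waiting takes extra rounds but no extra flips.

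**Lemma 4.1.** *Let $k\ge4$, $d\ge1$ and $h\ge30$ be integers, and let $\beta\in(0,1]$ satisfy $(k/4)^d\ge1/\beta$. There is a clocked $(\beta,h)$-test with at most $(d+1)(2k+1)+2h+1$ states. It lasts a fixed number $n$ of rounds and makes at most $f$ flips, where*
$$n\le64^dh^3\Big(\frac{25}{\beta^2}+\frac{8}{k\beta^3}\Big),\qquad f\le\frac{25\cdot16^dh^2}{\beta^2}.$$

### 4.2 Instantiating `SignCBP` with a clock

We use the test of Lemma 4.1. When a pair is inactive, the agent idles for the duration of its test. The clock then determines the phase and the pair, so the memory holds only the record and the state of the test.

**Regret analysis** An idle round in phase $r$ costs $O(\varepsilon_r)$. A flip costs $O(\varepsilon_r)$ on easy games and at most $1$ on hard games. The proof is in Appendix A.3.

**Theorem 4.2.** *There is a constant $C_0$ with the following property. Let $w\ge C_0\log T$ and $\Lambda=T^{10/\log(w/\log T)}$. On easy games,*
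$$R^{\rm c}(T,w)\le C\Lambda\big(\sqrt T+T^{2/3}w^{-1/3}\big),$$
*and on hard games, $R^{\rm c}(T,w)\le C\Lambda\,T^{2/3}$.*

The factor $\Lambda$ is bounded when $w=\lceil T^\alpha\rceil$, and it is $T^{o(1)}$ when $w/\log T\to\infty$.

**Lower bounds** An agent with small regret must solve a coin problem. We bound its ability to do so in two ways. The first uses a potential on convex envelopes. The second extends the width reduction of Brody & Verbin (2010) and Steinberger (2013) to $\ell_q$ norms of the biases. The proofs are in Appendix B.

**Theorem 4.3.** *On every nontrivial game, for all integers $w,q\ge1$,*
$$R^{\rm c}(T,w)\ge c\,\max\Big\{\sqrt T,\ \ T^{2/3}w^{-1/3},\ \ T^{1-1/q}(40q)^{1-w}\Big\}.$$
*Moreover, $R^{\rm c}(T,w)\ge cT^{2/3}$ on hard games and $R^{\rm c}(T,w)\ge cT$ on intractable games.*

If $w=o(\log T)$, the third term is $T^{1-1/q-o(1)}$ for every fixed $q$. Theorems 4.2 and 4.3 therefore give all three clocked rows of Table 1.

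## 5 Use-case: the memory of a bandit algorithm

A Bernoulli bandit with $N\ge2$ arms is a game with outcomes $z\in\{0,1\}^N$ and $\mathbf L[a,z]=\mathbf H[a,z]=z_a$. It is easy, since $(i,j)$ is observable from $\{i,j\}$. Losses in $[0,1]$ reduce to this case by randomized rounding, which needs no memory.

By Theorem 3.2, $\lceil\sqrt T\rceil$ states give regret $O(\sqrt T)$ without a clock. By Theorem 4.3, this regret requires $\Omega(\sqrt T)$ states even with a clock. The requirement is thus $\frac12\log_2T\pm O(1)$ bits in both settings, and the same argument applies to every easy game.

Below this threshold, the clock matters. With $T^{1/4}$ states, the minimax regret is $\Theta(T^{3/4})$ without a clock and $\Theta(T^{7/12})$ with one. With $\log^2T$ states and a clock, a bandit has the same exponent $2/3$ as a game in which every observation must be bought.

## 6 Conclusion

We classified finite stochastic PM games by their minimax regret under a memory constraint. Two gaps remain in the clocked setting. We do not determine the exponent in the window $w=\Theta(\log T)$, and for larger subpolynomial $w$ our bounds match only up to $T^{o(1)}$. We also did not optimize the dependence on the game, and the record may take exponentially many values in $|\mathcal N|$. The joint dependence on $N$, $T$ and $w$ is left for future work.

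## A Regret analysis of `SignCBP`

### A.1 Regret decomposition

We use two geometric facts from Bartók et al. (2011; 2012) and Lattimore & Szepesvári (2019). They are proved in Appendix A.4 for completeness.

**Lemma A.1.** *(a) If $a\in N^+_{ij}$, then $L_a$ is a convex combination of $L_i$ and $L_j$. (b) Throughout Algorithm 1, some action is active, and any two active actions are joined by a path of active pairs.*

Suppose that each test of phase $r$ has expected duration at most $n_r$ and makes at most $f_r$ flips in expectation, whatever $\mu$ is. We claim that
$$R_T(p)\le C\Big(T\varepsilon+\sum_{r=1}^{\bar r}\varepsilon_rn_r+\mathbf 1_{\{\text{hard}\}}\sum_{r=1}^{\bar r}f_r\Big).\tag{2}$$

Say that a test of phase $r$ *errs* if it outputs $+1$ while $\delta_{ij}(p)\le0$, or outputs $-1$ while $\delta_{ij}(p)\ge2\varepsilon_r$. By (1), both cases have $|\mu|\ge\beta_r$. Given the past, the test therefore errs with probability at most $2(2/3)^{h_r}\le4^{r-\bar r}$. Let $F$ be the first phase with an error, and let $F=\infty$ if there is none. Then $\mathbb P(F=r)\le2|\mathcal N|4^{r-\bar r}$.

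Suppose that $F>r$. At the end of phase $r$ we have $p\in D$, so an optimal action is active. The region $D$ only shrinks. Hence every pair that is still active was tested in both orders during phase $r$, with output $-1$ both times, and it satisfies $|\delta_{ij}(p)|<2\varepsilon_r$. By Lemma A.1(b), every active action then has gap at most
$$g_r=2N\varepsilon_r.$$
This bound persists at all later times, even if later tests err. It also holds from the start with $\varepsilon_0=1$.

By Lemma A.1(a), the same bound covers $N^+_{ij}$ for each active pair. It thus covers every round of an easy game and every idle round of a hard game. We charge these rounds as follows:

- A round in phase $r\le F$ costs at most $g_{r-1}$.
- If $F<\infty$, a round after phase $F$ costs at most $g_{F-1}$.
- If $F=\infty$, a round after the last phase costs at most $g_{\bar r}$.

Their expected total cost is at most
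$$2|\mathcal N|\sum_rg_{r-1}n_r+2|\mathcal N|\,T\sum_rg_{r-1}4^{r-\bar r}+Tg_{\bar r}.$$
The second sum is at most $8N\varepsilon$. On hard games, each flip adds at most $1$. This proves (2). The bound also holds if the horizon ends before the last phase does.

We will use that $\sum_rh_r^3\,2^{r-\bar r}$ is bounded by an absolute constant. Consequently,
$$\sum_rh_r^3\,\varepsilon_r^{-j}\le C\varepsilon^{-j}\qquad\text{for }j\in\{1,2\}.\tag{3}$$

### A.2 Upper bounds in Theorem 3.2

Let $b=\lceil h/\beta\rceil$. By the gambler's ruin formulas, when $|\mu|\ge\beta$ the sum ends at the wrong barrier with probability at most $\big(\frac{1-\beta}{1+\beta}\big)^b\le e^{-2h}$. So this is a $(\beta,h)$-test. Its expected duration is $(b/\mu)\tanh(b\operatorname{artanh}\mu)\le b^2$, with the limiting values at $\mu\in\{0,\pm1\}$.

By (3), the number of states is at most $Q+4Q|\mathcal N|\sum_r\lceil h_r/\beta_r\rceil\le C_1/\varepsilon$. By (2) and (3), the regret is at most $C(T\varepsilon+\varepsilon^{-1})$ on easy games and $C(T\varepsilon+\varepsilon^{-2})$ on hard games.

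Set $\varepsilon^*=\max\{T^{-1/2},C_1/w\}$ on easy games and $\varepsilon^*=\max\{T^{-1/3},C_1/w\}$ on hard games. If $\varepsilon^*>1/2$, the bound $R_T\le T$ suffices. Otherwise, take the power of two $\varepsilon\in[\varepsilon^*,2\varepsilon^*)$. ∎

### A.3 Proof of Theorem 4.2

Let $\lambda=w/\log T\ge C_0$, and set
$$d=\Big\lceil\frac{2\log T}{\log\lambda}\Big\rceil,\qquad k=\Big\lfloor\frac{w}{12Qd}\Big\rfloor.$$
For $C_0$ large enough, $d\le2\log T$ and $k\ge w/(24Qd)\ge\lambda/(48Q)\ge4\sqrt\lambda$. Hence $(k/4)^d\ge T$.

Set $\varepsilon^*=\max\{T^{-1/2},(kT)^{-1/3}\}$ on easy games and $\varepsilon^*=T^{-1/3}$ on hard games. Take the power of two $\varepsilon\in[\varepsilon^*,2\varepsilon^*)$. Then $1/\beta_r\le G\sqrt T\le T$, so Lemma 4.1 applies in every phase.

The number of states is at most $Q(6dk+2h_1+1)$. This is at most $w$ for $C_0$ large enough, because $6Qdk\le w/2$ and $h_1\le30+2\log_2T$.

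By (2), (3) and Lemma 4.1,
$$R_T(p)\le C\,64^d\Big(T\varepsilon+\frac1\varepsilon+\frac1{k\varepsilon^2}+\frac{\mathbf 1_{\{\text{hard}\}}}{\varepsilon^2}\Big).$$
This is at most $C\,64^d(\sqrt T+T^{2/3}k^{-1/3})$ on easy games and $C\,64^dT^{2/3}$ on hard games. Finally, $k^{-1/3}\le C(d/w)^{1/3}$ and $64^dd^{1/3}\le e^{5d}\le e^5\Lambda$. ∎

### A.4 Proofs of lemmas

**Proof of Lemma A.1.** Interiors are taken in the affine hull of $\Delta_M$. The cells of $\mathcal P$ are closed and their union is dense, so they cover $\Delta_M$. For distinct $i,j\in\mathcal P$, the nonzero linear form $\delta_{ij}$ is nonnegative on $\mathcal C_j$. It is therefore positive on the interior of $\mathcal C_j$.

(a) Both $L_a-L_j$ and $L_i-L_j$ vanish on $\mathcal C_i\cap\mathcal C_j$, whose linear span has dimension $M-1$. Thus $L_a-L_j=\theta(L_i-L_j)$ for some real $\theta$. Evaluating in the interior of $\mathcal C_j$ gives $\theta\ge0$. By symmetry, $1-\theta\ge0$.

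(b) The region $D$ is convex and relatively open in $\Delta_M$, so it meets the interior of the cell of each active action. When an active pair $(i,j)$ is recorded, the points of $D$ in the interior of $\mathcal C_j$ survive. So some action stays active.

Now let $i,j$ be active, and pick $x\in D$ in the interior of $\mathcal C_i$. Pick $y\in D$ in the interior of $\mathcal C_j$ such that $[x,y]$ avoids every intersection of two cells of $\mathcal P$ that has dimension at most $M-3$. This is possible because the excluded points $y$ lie in finitely many affine sets of dimension at most $M-2$.

The segment is connected and covered by finitely many closed cells. Hence there is a chain of distinct cells from $\mathcal C_i$ to $\mathcal C_j$ in which consecutive cells share a point of the segment. Consecutive cells are neighbors by the choice of $y$. Each such pair is active because $[x,y]\subseteq D$. ∎

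**Proof of Lemma 4.1.**

*Step 1: one walk.* The walk $W_m$ takes i.i.d. inputs in $\{\pm1\}$ with mean $\mu$. It starts at $S=0$ and runs for $m^2$ steps. In each step, it adds a new input to $S$ if $|S|<m$. At the end it outputs $+1$ with probability $(1+S/m)/2$, and $-1$ otherwise. By symmetry, assume that $\mu>0$.

Let $\tau\le m^2$ be the number of inputs used. By Wald's identity, the output has mean $\mu'=\mu\,\mathbb E\tau/m$. Also,
$$\mathbb ES_\tau^2=\mathbb E\sum_{t<\tau}(1+2\mu S_t)\le(1+2\mu m)\,\mathbb E\tau.$$
Either $|S_\tau|=m$ or $\tau=m^2$, so $S_\tau^2+\tau\ge m^2$. It follows that $\mathbb E\tau\ge m^2/(2+2\mu m)$, that is, $1/\mu'\le2+2/(m\mu)$. For $m\ge4$ and $z\ge0$, this gives
$$\frac1\mu\le4+z\quad\Longrightarrow\quad\frac1{\mu'}\le4+\frac{2z}m.\tag{4}$$

*Step 2: time sharing.* A *$(v,n,f)$-procedure* has at most $v$ states, lasts exactly $n$ rounds, makes at most $f$ flips, and emits its output in its last transition. Applied directly to flips, $W_m$ is a $(2m+1,m^2,m^2)$-procedure. We claim that $W_m$, applied to independent outputs of a $(v,n,f)$-procedure, is a
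$$(v+2m+1,\ m^3n,\ m^2f)\text{-procedure}.\tag{5}$$

Use the $v$ inner states and one waiting state for each position $-m,\dots,m$. At the start of step $t\in\{0,\dots,m^2-1\}$, a position $x$ with $|x|<m$ satisfies $x\equiv t\pmod 2$. There are at most $m$ such positions. Divide the step into $m$ slots of $n$ rounds, and assign one slot to each of them.

In the slot of $x$, an agent waiting at $x$ runs the inner procedure. In the last transition of the slot, it moves to the waiting state $x\pm1$ according to the inner output. This is allowed because the clock determines $x$. An agent in any other waiting state idles and keeps its state. A move changes the parity of the position, so the agent moves only once in each step. The final randomized output is drawn in the last transition. This proves (5).

*Step 3: amplification.* Set
$$k'=\min\{k,\lceil4/\beta\rceil\},\qquad A=\max\{1,2/(k'\beta)\},\qquad m=\lfloor4A^{1/d}\rfloor.$$
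Then $4\le k'\le5/\beta$ and $A\le1/\beta\le(k/4)^d$. Hence $4\le m\le k$ and $(m/2)^d\ge A$.

Apply $W_{k'}$ directly to the flips, and then apply $d$ time-shared levels of $W_m$. If $\mu\ge\beta$, then by (4) the resulting mean $\mu''$ satisfies
$$\frac1{\mu''}\le4+\frac{2}{k'\beta}\Big(\frac2m\Big)^d\le5.$$

*Step 4: confidence.* Apply one time-shared level of $W_h$. Its inputs have mean at least $1/5$. The unstopped sum of these inputs ever reaches $-h$ with probability at most $(2/3)^h$. By Hoeffding's inequality, it is below $h$ after $h^2$ steps with probability at most $e^{-(h-5)^2/50}$, which is at most $(2/3)^h$ for $h\ge30$. Outside these two events, $W_h$ stops at $+h$ and outputs $+1$.

The number of states follows from (5), as do the bounds
$$n=h^3m^{3d}k'^2\le64^dh^3k'^2A^3,\qquad f\le h^2m^{2d}k'^2\le16^dh^2k'^2A^2.$$
If $A=1$, both $k'^2A^3$ and $k'^2A^2$ are at most $25/\beta^2$. If $A>1$, then $k'=k$, and they equal $8/(k\beta^3)$ and $4/\beta^2$. ∎

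## B Lower bounds

### B.1 Reduction to a coin problem

A nontrivial game has $|\mathcal P|\ge2$. By Lemma A.1(b) with the empty record, it has a neighbor pair $\{i,j\}$. Let $p^0$ lie in the relative interior of $\mathcal C_i\cap\mathcal C_j$.

All coordinates of $p^0$ are positive. Otherwise some coordinate would vanish on all of $\mathcal C_i\cap\mathcal C_j$. It would then be proportional to $\delta_{ij}$, which is impossible since $\delta_{ij}$ takes both signs on $\Delta_M$. Also, every action $a$ that is optimal at $p^0$ belongs to $N^+_{ij}$. Indeed, $\delta_{ai}$ is nonnegative on $\mathcal C_i\cap\mathcal C_j$ and vanishes at a relative interior point, so it vanishes on the whole set.

Fix $u$ with $p^0\pm u\in\Delta_M$ and $2\kappa:=(L_i-L_j)u>0$. A small multiple of $q-p^0$, with $q$ in the interior of $\mathcal C_j$, will do. For $\beta\in(0,1/2]$, let $p^\pm=p^0\pm\beta u$. Every action $a$ satisfies
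$$\delta_a(p^+)+\delta_a(p^-)\ge\delta_{aj}(p^+)+\delta_{ai}(p^-)=2\delta_a(p^0)+2\kappa\beta\ge2\kappa\beta.$$
Let $\mathcal A=\{a:\delta_a(p^+)<\kappa\beta\}$ and $x_t^\pm=\mathbb P_{p^\pm}(I_t\in\mathcal A)$. Then
$$R_T(p^+)+R_T(p^-)\ge\kappa\beta\sum_{t=1}^T\big(1-x_t^++x_t^-\big).\tag{6}$$
In particular,
$$x_t^+-x_t^-\le\tfrac12\ \text{ for all }t\le T\quad\Longrightarrow\quad\sup_pR_T(p)\ge\kappa\beta T/4.\tag{7}$$

A *program* of length $n$ and width $w$ starts in a fixed state and reads bits $X_1,\dots,X_n\in\{\pm1\}$. Before each step it is in one of at most $w$ states. Step $t<n$ maps the state and $X_t$ to a new state, and step $n$ maps them to *accept* or *reject*. The maps may be random and may depend on $t$. Drawing all transitions in advance writes a randomized program as a mixture of deterministic programs of the same width and length.

Let the bits be i.i.d. with mean $\pm\beta$, and draw $J_t$ from $p^0+X_tu$. The outcomes are then i.i.d. with law $p^\pm$. By simulating the agent, we see that $x_t^+$ and $x_t^-$ are the acceptance probabilities of a single program of length $t$ and width $w$.

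### B.2 Bounds that do not involve memory

These bounds are classical (Bartók et al., 2011), and we recall their proof. Let $n$ count the rounds in which the action played has different feedback laws under $p^+$ and $p^-$. The divergence between the two laws of a bit is at most $4\beta^2$. By data processing, the chain rule and Pinsker's inequality,
$$x_t^+-x_t^-\le\beta\sqrt{2\,\mathbb E_{p^+}n}.$$
Since $n\le T$, taking $\beta=(8T)^{-1/2}$ in (7) gives $c\sqrt T$.

Suppose now that $(i,j)$ is not observable from a nonempty set $V$. Let $u$ be a small positive multiple of the component of $L_i-L_j$ orthogonal to all vectors $(\mathbf 1\{\mathbf H[a,z]=\sigma\})_z$ with $a\in V$ and $\sigma\in\Sigma$. The span of these vectors contains the all-ones vector, so $u$ is a valid choice in B.1. Actions in $V$ then do not contribute to $n$.

On intractable games, take $V=\{1,\dots,N\}$ and $\beta=1/2$. Then $n=0$, and (7) gives $cT$.

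On hard games, take $V=N^+_{ij}$ and $\beta=T^{-1/3}$. If $\mathbb E_{p^+}n\le T^{2/3}/8$, then (7) gives $cT^{2/3}$. Otherwise $R_T(p^+)\ge cT^{2/3}$, because actions outside $N^+_{ij}$ have gaps bounded away from zero near $p^0$. ∎

### B.3 Lower bounds in Theorem 3.2

By B.2, it remains to prove $R^{\rm u}(T,w)\ge cT/w$. Take $\beta=1/(10w)$ and run the agent forever. Its states form a homogeneous Markov chain. The transition probabilities under $p^+$ and $p^-$ are within a factor $\rho=(1+\beta)/(1-\beta)$ of each other.

Add a restart to $s_1$ with probability $\gamma=3/T$ at each step, and keep only the reachable states. The two chains are now irreducible on the same set, and their transition probabilities are still within a factor $\rho$. Their stationary laws are
$$\nu^\pm=\gamma\sum_{t\ge1}(1-\gamma)^{t-1}\,\mathbb P_{p^\pm}(s_t=\cdot).$$

By the Markov chain tree theorem (see Leighton & Rivest, 1986), the stationary mass of a state in an irreducible chain is proportional to the sum, over spanning trees directed towards that state, of the product of the transition probabilities on the tree. Each product has at most $w-1$ factors. Hence $\nu^+\le\rho^{2(w-1)}\nu^-\le2\nu^-$.

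Let $\bar x^\pm=\gamma\sum_t(1-\gamma)^{t-1}x_t^\pm$. The action kernel does not depend on $t$, so $\bar x^+\le2\bar x^-$, and therefore $1-\bar x^++\bar x^-\ge1/2$. The terms $1-x_t^++x_t^-$ lie in $[0,2]$, so rounds after $T$ contribute at most $2e^{-3}<1/10$ to this discounted average. Thus
$$\sum_{t=1}^T\big(1-x_t^++x_t^-\big)\ge\frac{2}{5\gamma}\ge\frac T8.$$
Inequality (6) completes the proof. ∎

### B.4 Proof of Theorem 4.3

The exponent $3$ in the next lemma corresponds to the threshold found by Braverman et al. (2021), whose proof also follows success probabilities through the program. We give a self-contained argument with an explicit constant.

**Lemma B.1.** *Let $\beta\in(0,1)$. Suppose that a program of length $n$ and width $w$ accepts i.i.d. bits of mean $\pm\beta$ with probability $a^\pm$. Then $(a^+-a^-)^4\le43\,nw\beta^3$.*

**Lemma B.2.** *Let $a(b)$ be the acceptance probability of a program of width $w$ on independent bits with means $b\in[-1,1]^n$. For every integer $q\ge1$,*
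$$|a(b)-a(0)|\le(40q)^{w-1}\|b\|_q.$$

With $\beta=(Tw)^{-1/3}/10$, Lemma B.1 gives $x_t^+-x_t^-\le1/2$ for all $t\le T$. With $\beta=\frac14T^{-1/q}(40q)^{1-w}$, Lemma B.2 and the triangle inequality give the same conclusion. Applying (7) to these two values, together with B.2, proves the theorem. ∎

### B.5 Proofs of lemmas

**Proof of Lemma B.1.** We may assume that the program is deterministic and that $\eta=a^+-a^-\ge0$. A *node* is a pair consisting of a step and a state, so there are at most $nw$ nodes.

*Step 1: one line for each node.* For a node $v$ and $x\in[0,1]$, define
$$\ell_v(x)=x\,\mathbb P_+(\text{accept from }v)+(1-x)\,\mathbb P_-(\text{reject from }v).$$
This is the probability of guessing the sign correctly under the prior $x$. The two outputs have the lines $x$ and $1-x$. All these lines take values in $[0,1]$ and have slopes in $[-1,1]$.

Under the prior $x$, a bit $y\in\{\pm1\}$ has probability $\omega_y=(1+y\beta(2x-1))/2$. It leads to the posterior $x_y=x(1+y\beta)/(2\omega_y)$. Let $v_y$ be the successor of $v$ on this bit. A direct computation gives
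$$\ell_v(x)=\sum_y\omega_y\,\ell_{v_y}(x_y),\qquad\sum_y\omega_yx_y=x,\qquad|x_y-x|=\frac{\beta x(1-x)}{\omega_y}\le\beta.\tag{8}$$
The last inequality uses $\omega_y\ge\min\{x,1-x\}$.

*Step 2: each node changes the envelope on a short interval.* List the nodes from the last step to the first. Let $U_0(x)=\max\{x,1-x\}$, and let $U_j=\max\{U_{j-1},\ell_v\}$, where $v$ is the $j$-th node. Each $U_j$ is convex and piecewise linear, and equals $1$ at both endpoints.

The function $g=\ell_v-U_{j-1}$ is concave, with $g(0)\le0$ and $g(1)\le0$. So $I=\{g>0\}$ is an open interval, possibly empty, and $g$ vanishes at its endpoints.

The lines of both successors of $v$ lie below $U_{j-1}$. Since $\ell_v$ is affine, (8) gives, for every $x$,
$$\sum_y\omega_y\,g(x_y)=\ell_v(x)-\sum_y\omega_y\,U_{j-1}(x_y)\le0.$$
Let $\bar x$ be the midpoint of $I$. If $|I|>2\beta$, both posteriors of $\bar x$ lie in $I$, and the left side is positive. Therefore $|I|\le2\beta$.

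*Step 3: gaining area uses energy.* Define
$$\alpha_j=\int_0^1(U_j-U_{j-1}),\qquad e_j=\int_0^1\big((U_{j-1}')^2-(U_j')^2\big).$$
Both vanish if $I$ is empty. Otherwise, $\ell_v'$ is constant and $\int_Ig'=0$, so
$$e_j=\int_I\big((\ell_v'-g')^2-(\ell_v')^2\big)=\int_I(g')^2.$$
Integration by parts and the Cauchy–Schwarz inequality give
$$\alpha_j=-\int_I(x-\bar x)\,g'(x)\,dx\le\sqrt{|I|^3e_j/12}\le\sqrt{2\beta^3e_j/3}.$$
The energies telescope, so $\sum_je_j\le\int_0^1(U_0')^2=1$. A second use of Cauchy–Schwarz yields $\sum_j\alpha_j\le\sqrt{2nw\beta^3/3}$.

*Step 4: the total area is large.* The final envelope $U$ lies above the line of the initial node, so $U(1/2)-U_0(1/2)\ge\eta/2$. The function $U-U_0$ is nonnegative and $2$-Lipschitz. Hence $\sum_j\alpha_j=\int_0^1(U-U_0)\ge\eta^2/8$. Combining the two bounds gives $\eta^4\le(128/3)\,nw\beta^3$. ∎

**Proof of Lemma B.2.** Steps 1 and 2 follow Brody & Verbin (2010) and Steinberger (2013). Step 3 controls the blocks through their $q$-th moments instead of their maximal length.

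We use induction on $w$, for all lengths at once. If $w=1$, only the last bit matters, and the difference is at most $|b_n|$.

Let $w\ge2$. We may assume that the program is deterministic and has exactly $w$ states before each step. By negating bits and exchanging the outputs, we may assume that $b_t\ge0$ for all $t$ and that $a(b)\ge a(0)$. We may also assume that $b_t\le1/2$ for all $t$, since otherwise the bound exceeds $1$.

*Step 1: creating collisions.* Let $F_t^+$ and $F_t^-$ be the transition maps of step $t$. For $t=n-1,\dots,1$, number the states after step $t$ in nondecreasing order of their acceptance probability under $b$. Then exchange $F_t^+(s)$ and $F_t^-(s)$ whenever $F_t^+(s)<F_t^-(s)$. This leaves $a(0)$ unchanged and does not decrease $a(b)$.

Now $F_t^+\ge F_t^-$ pointwise. If both maps are bijections, their values have the same sum, so the maps coincide. Merge every non-final step whose two maps coincide into the next step, and delete its bit. This does not increase $\|b\|_q$. Each remaining non-final step has a bit value $c_t$ whose map is not onto.

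*Step 2: reducing the width.* Independently for each step, with probability $1/2$, freeze its bit to a uniformly random value. Otherwise leave it free. Giving the free bits mean $0$ yields $a(0)$ on average, and giving them means $2b_t$ yields $a(b)$.

Cut the program after every non-final step that is frozen to $c_t$. The cuts occur independently with probability $1/4$, and at most $w-1$ states are possible after a cut. Let $B_1,B_2,\dots$ be the resulting blocks, and let $z_j=\sum_{t\in B_j}b_t$.

Condition on which bits are frozen and on their values. We claim that the two acceptance probabilities then differ by at most
$$(40q)^{w-2}\,\|4z\|_q.\tag{9}$$
This is immediate if some $z_j>1/4$. Otherwise, let $P_j^0$ and $P_j^1$ be the laws of the free bits of $B_j$ in the two cases. Their likelihood ratio is a product of factors $1\pm2b_t$, so it lies in $[1-2z_j,e^{2z_j}]\subseteq[1-4z_j,1+4z_j]$. Therefore
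$$P_j^0\pm\frac{P_j^1-P_j^0}{4z_j}$$
are probability laws. When $z_j=0$, take both to be $P_j^0$.

Replace block $j$ by one step that reads a single bit, draws the free bits from the law with that sign, and runs the block. A bit of mean $0$ reproduces $P_j^0$, and a bit of mean $4z_j$ reproduces $P_j^1$. The new program has width $w-1$, so the induction hypothesis gives (9).

*Step 3: averaging over the blocks.* By Hölder's inequality, $z_j^q\le|B_j|^{q-1}\sum_{t\in B_j}b_t^q$. Let $B(t)$ be the block that contains $t$. Its length is stochastically dominated by a sum of two geometric variables with parameter $1/4$.

Each of these has the law of $\lceil E/\log(4/3)\rceil$, with $E$ standard exponential. Its $L^q$ norm is thus at most $1+(q!)^{1/q}/\log(4/3)\le5q$. By Jensen's and Minkowski's inequalities,
$$\mathbb E\|z\|_q\le\Big(\sum_tb_t^q\,\mathbb E|B(t)|^q\Big)^{1/q}\le10q\,\|b\|_q.$$
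Taking the expectation of (9) completes the induction. ∎
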